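# Approximate Egalitarian Equilibria of Repeated Two-player Stochastic Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Munoz de Cote and Littman showed that an approximately egalitarian, approximate Nash equilibrium of a repeated two-player stochastic game can be computed in polynomial time. We give a short proof that needs no search of the payoff region. A linear program says how often each joint action should be played in each state. The players meet these frequencies by rotating through a fixed list in each state, and they punish any departure. A single counting argument shows both that the rotation earns the intended payoffs and that the threat works. As in the original result, play is publicly observed, and the running time is polynomial in the input size and the expected length of a round.

## 1 Problem Statement

A two-player stochastic game (Shapley, 1953) has a finite set of states $\mathcal S$, an initial state $s_0$, and a finite set of joint actions $\mathcal A=A_1\times A_2$. It also has transition probabilities $\mathcal T(s'\mid s,a)$, utilities $U_1(s,a)$ and $U_2(s,a)$, and a continuation probability $0\le\gamma<1$. All numbers are rational and written in binary.

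A *round* starts in $s_0$. At each *step* the players act simultaneously and collect their utilities. The round then ends with probability $1-\gamma$, and otherwise moves to a state drawn from $\mathcal T$. The *repeated* game is an infinite sequence of rounds. Both players observe the states, the actions and the ends of rounds. They may randomize privately, but have no correlation device.

Let $G^n=(G^n_1,G^n_2)$ be the expected total utilities in the first $n$ rounds. A strategy profile has *payoff* $z$ if $G^n/n\to z$. It is an *$\epsilon$-Nash equilibrium* if, in addition, $\limsup_n G_i^n/n\le z_i+\epsilon$ under every unilateral deviation by either player $i$.

Let $X\subseteq\mathbb R^2$ be the set of payoffs of all profiles. Let $v_i$ be the largest expected utility that player $i$ can guarantee in one round. The *egalitarian value* of a point $p$ is

$$\min\nolimits_v(p)=\min(p_1-v_1,\;p_2-v_2).$$

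The *egalitarian point* $P$ is the Pareto-efficient point of $X$ that maximizes this value. Its existence and uniqueness are verified in Section 4.

**Theorem.** *Given a two-player stochastic game as above and a rational $\epsilon>0$, one can compute, in time polynomial in the input length and $1/(1-\gamma)$, a strategy profile for the repeated game with a payoff $z$ such that:*

**(a)** *$\min_v(z)\ge\min_v(p)-\epsilon$ for every $p\in X$.*

**(b)** *The profile is an $\epsilon$-Nash equilibrium. It is an exact Nash equilibrium if some $p\in X$ has $\min_v(p)\ge\epsilon$.*

**(c)** *The payoff $z$ is Pareto-efficient, and $\|z-P\|_1\le\epsilon$.*

Parts (a) and (b) are the main result of Munoz de Cote and Littman (2008), which extends the result of Littman and Stone (2005) for repeated matrix games. Their analysis measures accuracy by egalitarian value. Part (c) adds that the payoffs themselves are close to $P$. It takes one further paragraph and is not needed for (a) or (b).

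## 2 Background

We use two outside results. One is Shapley's theorem, stated below. The other is that a rational linear program with a finite optimum can be solved exactly in time polynomial in its length (Khachiyan, 1979). Both already underlie the zero-sum subroutine of the original algorithm.

### 2.1 Minimax Strategies

Fix a player $i$. For $V\in\mathbb R^{\mathcal S}$, let $(\Phi V)(s)$ be the value to $i$ of the zero-sum matrix game with entries $U_i(s,a)+\gamma\sum_{s'}\mathcal T(s'\mid s,a)V(s')$. Shapley (1953) proved that $\Phi$ is a $\gamma$-contraction in the maximum norm, that its fixed point $V^*$ has $V^*(s_0)=v_i$, and that $i$ has a stationary *defensive* strategy guaranteeing $v_i$.

Value iteration therefore gives the usual subroutine $\mathrm{Game}(U_i,\eta)$. In time polynomial in the input length and $1/(1-\gamma)$, it returns

- a rational $\hat v_i$ with $|\hat v_i-v_i|\le\eta$, and
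- a stationary *attack* strategy $\alpha_{-i}$ for the opponent, against which no strategy of $i$ earns more than $v_i+\eta$ in expectation in a round.

For completeness, here are the standard details. Put $\rho=\eta(1-\gamma)/3$. Iterate $\Phi$ from $0$, rounding to multiples of $\rho(1-\gamma)/2$. After $k$ iterations the error is at most $\gamma^k\max|U_i|/(1-\gamma)+\rho/2$, so polynomially many iterations give a $V$ within $\rho$ of $V^*$. Then $\Phi V\le V+2\rho$.

Take $\hat v_i=V(s_0)$, and let $\alpha_{-i}$ play optimally in the matrix games defining $\Phi V$. The expected utility of each step is then at most $2\rho$ plus the expected drop in $V$, where $V$ is $0$ once the round ends. A round thus yields at most $V(s_0)+2\rho/(1-\gamma)\le v_i+\eta$.

### 2.2 Flows

For $y\in\mathbb R^{\mathcal S\times\mathcal A}$, write

$$y(s)=\sum_a y(s,a),\qquad (\mathcal Ty)(s)=\sum_{s',a}\mathcal T(s\mid s',a)\,y(s',a),\qquad U(y)=(U_1\cdot y,\;U_2\cdot y).$$

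Transition probabilities sum to one, so $\|\mathcal Ty\|_1\le\|y\|_1$. A *flow* is a vector $x\ge0$ with

$$x(s)=\mathbf 1[s=s_0]+\gamma(\mathcal Tx)(s)\qquad\text{for all }s.\tag{1}$$

Summing over $s$ gives $\|x\|_1=1/(1-\gamma)$, so the flows form a bounded polytope $F$.

In any round, under any profile, the expected numbers of times that the pairs $(s,a)$ occur form a flow. Indeed, (1) says only that a step either opens the round or follows another step. Hence $G^n/n$ always lies in the compact convex set $U(F)$, and so $X\subseteq U(F)$.

### 2.3 Other Approaches

The FolkEgal algorithm of Munoz de Cote and Littman (2008) explores $X$ by solving Markov decision processes (MDPs) with weighted utilities. It distinguishes three positions of $X$ relative to the line of equal advantages. In the main case it runs a recursive search, which is analyzed through the areas and altitudes of nested triangles. Games with little mutual advantage get a separate branch, and enforcement is deferred to Littman and Stone (2005). None of these steps appears below.

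Work on constrained MDPs suggests two other routes. One could bisect on the weight, as is done for a single constraint (for example, Ying et al., 2021). One could also optimize over flows and then split the solution into deterministic stationary policies (Feinberg & Rothblum, 2012). Either route needs structural results about deterministic policies, a way to mix them across rounds, and an enforcement argument. Our players execute the flow as it stands, so no such policies have to be found, and one estimate covers both payoffs and deviations.

The ingredients have earlier sources. Flows are the classical occupation measures (Puterman, 1994, Section 6.9), and optimizing fairness criteria over them is standard (see Perny et al., 2013). Ross (1989) replaced randomization by a round-robin rule in unichain MDPs with one constraint. A cyclic list at each state is the rotor mechanism of Priezzhev et al. (1996).

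The closest argument to our Claim 1 is the balance argument for rotor walks of Holroyd and Propp (2010, Section 1.7). We adapt it to random transitions and to players who may leave the rotation at any time. Permanent punishment is the usual folk-theorem construction (Osborne & Rubinstein, 1994). Our contribution is the proof obtained by combining these ideas.

## 3 Algorithm Description

Finding the best flow is a linear program. The difficulty is in playing it. A flow prescribes a lottery over *joint* actions in each state, and the players cannot draw from such a lottery independently. We replace each lottery by a deterministic rotation, which also makes every deviation visible at once.

```
Define RotateEgal(U_1, U_2, ε):
    // Threats
    Let η := ε/3
    Let (v̂_1, α_2) := Game(U_1, η)
    Let (v̂_2, α_1) := Game(U_2, η)
    // Target frequencies
    Maximize t subject to x ∈ F and U_i·x ≥ v̂_i + t for i = 1, 2
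    Among optimal x, maximize (U_1 + U_2)·x    // only for part (c)
    // Rotation
    Let D be a common denominator of the entries of x
    Give each state s a cyclic list containing
        D·x(s,a) consecutive copies of each joint action a
        (or one arbitrary joint action, if x(s) = 0)
    Return the lists, α_1 and α_2
```

Figure 1: The algorithm.

The output describes the following profile.

> The $k$th visit to a state, counting across all rounds, is assigned the $k$th entry of that state's cyclic list. Each player plays its part of the assigned joint action. If the joint action played ever differs from the assigned one, each player $j$ uses its attack strategy $\alpha_j$ from then on.

The linear programs have polynomial size, so $x$ and $D$ have polynomially many bits. Each list is stored by its multiplicities, together with one binary counter for the current position. The algorithm therefore meets the time bound of the theorem, and the strategies have polynomial size.

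## 4 Algorithm Analysis

Call a step *faithful* if it and all earlier steps of the repeated game use their assigned joint actions. Call a round *clean* if every step before it is faithful.

Let the players use any strategies at all. Within the first $n$ rounds, let $m_n$ be the expected number of clean rounds, and let $y_n(s,a)$ be the expected number of faithful steps at which $a$ is played in $s$. These numbers are finite because $\gamma<1$. Below, $O(1)$ denotes a quantity bounded independently of $n$ and of the strategies.

**Claim 1**: $y_n=m_nx+O(1)$.

*Proof.* Let $q(a\mid s)$ be the fraction of the list at $s$ occupied by $a$, so that $x(s,a)=q(a\mid s)\,x(s)$. We make two counts.

1. The faithful steps at $s$ make some complete passes through its list and at most one partial pass. Hence
$$y_n(s,a)=q(a\mid s)\,y_n(s)+O(1).$$

2. Every faithful step either opens a clean round or directly follows a faithful step of the same round. Conversely, every step of these two kinds is faithful, with at most one exception, the first departure. Hence
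$$y_n(s)=m_n\mathbf 1[s=s_0]+\gamma(\mathcal Ty_n)(s)+O(1).$$

The vector $m_nx$ satisfies both equations with no error term, the second by (1). So the difference $d=y_n-m_nx$ satisfies

$$d(s,a)=\gamma\,q(a\mid s)\,(\mathcal Td)(s)+O(1).$$

Summing absolute values gives $\|d\|_1\le\gamma\|d\|_1+O(1)$. Since $\gamma<1$, we get $d=O(1)$. ∎

**Proof of (a).** If both players follow the profile, every step is faithful and $m_n=n$. By Claim 1, $G^n=U(y_n)=nU(x)+O(1)$, so the profile has payoff $z=U(x)$. For every $p\in X\subseteq U(F)$, the optimality of $x$ gives

$$\min\nolimits_v(z)\;\ge\;\min\nolimits_{\hat v}(z)-\eta\;\ge\;\min\nolimits_{\hat v}(p)-\eta\;\ge\;\min\nolimits_v(p)-2\eta.\tag{2}$$

Since $2\eta<\epsilon$, this proves (a). ∎

**Proof of (b).** Let player $i$ use any strategy while the opponent follows the profile. Divide the steps of the first $n$ rounds into three groups.

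- The faithful steps contribute $m_nz_i+O(1)$ to $G_i^n$, by Claim 1.
- The first departure and the rest of its round take at most $1/(1-\gamma)$ steps in expectation, so they contribute $O(1)$.
- The rounds that are not clean number $n-m_n$ in expectation. Each is played against $\alpha_{-i}$, so its expected utility given the past is at most $v_i+\eta$.

Therefore

$$G_i^n\;\le\; m_nz_i+(n-m_n)(v_i+\eta)+O(1)\;\le\; n\max(z_i,\,v_i+\eta)+O(1).$$

When both players play defensively, the payoff $p$ has $\min_v(p)\ge0$. So (2) gives $v_i+\eta\le z_i+3\eta=z_i+\epsilon$, and the deviation gains at most $\epsilon$. If some $p\in X$ has $\min_v(p)\ge\epsilon$, then (2) gives $v_i+\eta\le z_i$, and the deviation gains nothing. ∎

This completes the proof of the original result. For the refinement (c), we show that the egalitarian point is stable under errors in $v$.

**Claim 2**: Let $P$ and $z$ be Pareto-efficient points of a convex set in $\mathbb R^2$ that maximize $\min_v$ and $\min_{\hat v}$ on it, respectively. Then $\|P-z\|_1\le\|v-\hat v\|_1$.

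*Proof.* Suppose $P\ne z$. Both are efficient, so after relabeling the players we have $P_1>z_1$ and $P_2<z_2$. Then $P_1-v_1\le P_2-v_2$, since otherwise a small move from $P$ toward $z$ would increase $\min_v$. In the same way, $z_2-\hat v_2\le z_1-\hat v_1$. Adding the two inequalities gives $(P_1-z_1)+(z_2-P_2)\le(v_1-\hat v_1)+(\hat v_2-v_2)$. ∎

**Proof of (c).** Claim 1 holds for any rational flow, so $X$ contains the payoff of every vertex of $F$. Also, $X$ is convex, because two profiles can be interleaved across rounds in any proportion. Thus $X=U(F)$, which is compact.

Maximizing $\min_v$ over $X$ and breaking ties by total payoff gives a Pareto-efficient maximizer, so $P$ exists. Claim 2 with $\hat v=v$ shows that it is unique. The algorithm obtains $z$ by the same rule with $\hat v$ in place of $v$. Hence $z$ is Pareto-efficient, and Claim 2 gives $\|z-P\|_1\le2\eta<\epsilon$. ∎

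## 5 Examples

Two small games illustrate the construction. In both we take $\hat v=v$.

### 5.1 Taking Turns

Let $\gamma=1/2$. State $s_0$ pays nothing and leads to an absorbing state $s_1$. There, joint action $(a,a)$ pays $(3,1)$, joint action $(b,b)$ pays $(1,3)$, and mismatches pay nothing. A round visits $s_1$ once in expectation, so $v=(3/4,3/4)$ and $P=(2,2)$.

The optimal flow puts weight $1/2$ on each matching pair. Independent fair coin flips would earn only $(1,1)$, whereas the list $(a,a),(b,b)$ earns $(2,2)$. It matters that the position in the list carries over between rounds. Restarting the list in each round would earn $(7/3,5/3)$.

### 5.2 No Mutual Advantage

Take one state, $\gamma=0$ and $U_2\equiv0$. Player 1 has a safe row paying $0$, and a risky row paying $1$ against the left column and $-1$ against the right. Then $v=(0,0)$, and the best egalitarian value is $0$.

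In such games FolkEgal returns a pair of defensive strategies. Here that pair may be (safe, left), from which Player 1 gains $1$ by deviating, so this branch of the original algorithm needs repair. RotateEgal has no such branch. It returns (risky, left), with payoff $P=(1,0)$.

## 6 Future Work

The running time depends on $1/(1-\gamma)$ only through the approximation of $V^*$ in Section 2.1, so a faster method for that task would carry over. Asadi et al. (2026) describe recent progress on it, which we have not used. Our guarantees, like the original ones, concern Nash equilibria under long-run average payoffs. The constant in Claim 1 can be exponential in the input length, and we have not addressed short horizons or subgame perfection.
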